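# CONDITIONAL EXTREME VALUES AND THE NUMBER OF FACES OF THE CONVEX HULL OF A LIGHT-TAILED SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an unbounded random vector in $\mathbb R^d$ whose projections are in the Gumbel domain of attraction, uniformly in the direction and with asymptotically proportional scaling constants. Under a second-order condition on the quantiles of these projections, we prove that the normalized face numbers of the convex hull of a sample converge in $L^1$ to explicit multiples of the centro-affine surface area of a limiting convex body. In dimensions 2 and 3, these multiples are asymptotic upper bounds for the normalized expected face numbers even without the second-order condition, and they are the limits if and only if it holds. In any dimension, the bound holds for facets up to a factor $e^{1/4}$. We apply these results to vectors with a polar representation whose radial part has a regularly varying auxiliary function.

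## 1. Introduction

This paper is about the number of faces of the convex hull of a large sample from a light-tailed distribution. For the normal distribution, the asymptotic behavior of its expectation was found by Rényi and Sulanke (1963) in the plane, and by Affentranger and Schneider (1992) and Baryshnikov and Vitale (1994) in general; Calka and Yukich (2015) describe the scaling limit. Spherically symmetric distributions were treated by Carnal (1970), Eddy and Gale (1981), Dwyer (1991) and Hueter (1999). For uniform samples from a convex body no symmetry is needed, and the expected number of vertices is governed by the affine surface area (Schütt, 1994). We know of no comparable formula for unbounded light-tailed samples beyond the elliptical case. The recent results for general measures by Brazitikos and Pafis (2026) and Pafis (2026) concern bounds and orders of magnitude.

The vertices of the hull are extreme in some direction, so the question is tied to the law of a vector given that one of its projections is large. That law has been studied for polar vectors $R\bigl(u(T),v(T)\bigr)$ by Berman (1983), Fougères and Soulier (2010) and Barbe and Seifert (2013), and for densities with smooth, strongly convex level sets by Balkema and Embrechts (2007). Barbe and Seifert show that such a conditional limit theorem comes from the representation of a single real variable, and they point to convex hulls as an application.

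We carry out this application, with assumptions on one-dimensional projections only. The first result is a law of large numbers for all face numbers, in any dimension, with no assumption of symmetry, of a density, or of a smooth limiting shape. It requires a second-order condition, under which the conditional limit law is normal in most directions.

The second result covers the case where this condition fails. The conditional laws may then oscillate with the threshold and the direction, and some of them produce more facets than a normal law with the same covariance. We show that in dimensions 2 and 3 they produce no more on average. The reason is an inequality for stationary exponential families, proved in section 4. In higher dimensions we obtain this bound for facets, and only up to the factor $e^{1/4}<1.29$.

Throughout the paper $d\ge2$ and $m=d-1$. We write $\sigma$ for the uniform probability measure on a unit sphere. The letters $c$ and $C$ denote positive constants which may change from line to line.

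## 2. Main results

Let $X_1,X_2,\dots$ be independent copies of a random vector $X$ in $\mathbb R^d$. Let $K_n$ be the convex hull of the first $n$ of them, and $f_k(K_n)$ its number of $k$-dimensional faces. For $t>1$ and $u\in\mathbb R^d$, consider the quantile
$$b(t,u)=\inf\{\,x:\ P\{\langle X,u\rangle>x\}\le 1/t\,\}.$$

**Assumption 1.** *The vector $X$ is unbounded. There exist a positive function $a$, and a function $h$ on $S^{d-1}$ bounded away from $0$ and $\infty$, such that for any positive $s$,*
$$\lim_{t\to\infty}\frac{b(ts,u)-b(t,u)}{a(t)}=h(u)\log s\qquad\text{uniformly in }u\in S^{d-1}.$$

For a fixed $u$, this is de Haan's criterion for $\langle X,u\rangle$ to be in the Gumbel domain of attraction (see de Haan and Ferreira, 2006, chapter 1). We extend $h$ to $\mathbb R^d$ by positive homogeneity. Lemma 5.1 shows that $h$ is the support function of a convex body $K$ with the origin in its interior, that $b(t,u)\sim b(t)h(u)$ for some function $b$, and that
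$$\delta_n=\sqrt{a(n)/b(n)}$$
tends to $0$. For the standard normal distribution, $K$ is a ball and $\delta_n^{-2}\sim2\log n$.

By Alexandrov's theorem, $h$ has a second-order expansion at almost every $u$. For $u\in S^{d-1}$, let $\varrho(u)$ be the determinant of $\nabla^2h(u)$ restricted to $u^\perp$, and set
$$\omega(du)=\sqrt{\varrho(u)/h(u)^m}\;\sigma(du),\qquad \Omega(K)=\omega(S^{d-1}).$$
Then $\Omega(K)$ is the centro-affine surface area of $K$, normalized to be $1$ for centered ellipsoids.

**Assumption 2.** *For any $z\in\mathbb R^d$, as $n$ tends to infinity,*
$$\frac{b(n,u+\delta_nz)+b(n,u-\delta_nz)-2b(n,u)}{a(n)}\longrightarrow\langle\nabla^2h(u)z,z\rangle$$
*in $\omega$-measure, as a function of $u$.*

In words, the relation $b(n,u)\sim b(n)h(u)$ may be differentiated twice in $u$ at the scale $\delta_n$. Simple sufficient conditions are given in the next section.

Let $\beta_{k,m}$ be the normalized internal angle of a regular $m$-dimensional simplex at a $k$-dimensional face, with $\beta_{m,m}=1$, and set
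$$c_{d,k}=\frac{2(2\pi)^{m/2}}{\sqrt d}\binom d{k+1}\beta_{k,m}.$$
For instance, $c_{2,0}=2\sqrt\pi$.

**Theorem 2.1.** *Under assumptions 1 and 2, for any $0\le k\le d-1$,*
$$\delta_n^{\,d-1}f_k(K_n)\longrightarrow c_{d,k}\,\Omega(K)\qquad\text{in }L^1 .$$

The next theorem does not require assumption 2.

**Theorem 2.2.** *Let assumption 1 hold.*

*(i) If $d=2$ or $d=3$, then for any $0\le k\le d-1$,*
$$\limsup_{n\to\infty}\ \delta_n^{\,d-1}Ef_k(K_n)\le c_{d,k}\,\Omega(K).$$
*Moreover, $\delta_n^{\,d-1}Ef_k(K_n)$ converges to this bound if and only if assumption 2 holds.*

*(ii) In any dimension,*
$$\limsup_{n\to\infty}\ \delta_n^{\,d-1}Ef_{d-1}(K_n)\le e^{1/4}c_{d,d-1}\,\Omega(K).$$

We do not know whether the factor $e^{1/4}$ can be removed when $d\ge4$. If $\Omega(K)=0$, as for polytopes, assumption 2 is void and the theorems only assert that $Ef_k(K_n)=o(\delta_n^{1-d})$. Both theorems are proved in section 5.

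Write $|\cdot|$ for volume, $K^\circ$ for the polar body and $B^d$ for the unit ball. The Cauchy–Schwarz inequality gives
$$\Omega(K)^2\le\int h\varrho\,d\sigma\int h^{-d}d\sigma\le\frac{|K|\,|K^\circ|}{|B^d|^2}.\tag{2.1}$$
If $K$ has its centroid at the origin, the Blaschke–Santaló inequality then yields the classical bound $\Omega(K)\le1$, with equality only for ellipsoids. We refer to Schneider (2014) for this and the other facts of convex geometry used below.

## 3. Vectors with a polar representation

Assumption 2 can often be checked one direction at a time.

**Proposition 3.1.** *Let assumption 1 hold. Suppose that there is a direction $u_0$ such that, for $\omega$-almost every $u$, the limit*
$$\lambda(u)=\lim_{x\to\infty}\frac{P\{\langle X,u\rangle>xh(u)\}}{P\{\langle X,u_0\rangle>xh(u_0)\}}$$
*exists in $(0,\infty)$. Then assumption 2 holds.*

**Proof.** Put $b_0(t)=b(t,u_0)/h(u_0)$, so that $b_0\sim b$. For any $s>1$, the quantile $b(n,u)/h(u)$ is ultimately between $b_0(n\lambda(u)/s)$ and $b_0(n\lambda(u)s)$. Hence
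$$e_n(u)=\frac{b(n,u)-b_0(n)h(u)}{a(n)}\longrightarrow h(u)\log\lambda(u)\qquad\omega\text{-almost everywhere.}$$
By the theorems of Egorov and Lusin, the convergence is uniform, with a continuous limit, on a compact set $A$ of nearly full $\omega$-measure. The set of $u\in A$ for which the direction of $u\pm\delta_nz$ is outside $A$ has measure tending to $0$. So the second differences of $e_n$ tend to $0$ in $\omega$-measure. Those of $b_0(n)h/a(n)$ tend to $\langle\nabla^2h(u)z,z\rangle$ almost everywhere. ∎

Now let $X=R\,\Theta$, where $R\ge0$ is independent of the vector $\Theta$. Write $\overline H$ for the survival function of $R$, and $r(t)$ for its quantile of order $1-1/t$.

**Assumption 3.** *The function $\overline H$ is positive, and $\overline H(x+y\psi(x))/\overline H(x)\to e^{-y}$ as $x\to\infty$, for any real $y$ and some regularly varying $\psi$. The vector $\Theta$ is bounded, and the convex hull $K$ of its support has the origin in its interior.*

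This covers radial parts of normal, gamma, Weibull or lognormal type. The law of $\Theta$ may be discrete or singular.

**Assumption 4.** *Any Borel set of extreme points of $K$ with positive surface area is hit by $\Theta$ with positive probability.*

**Theorem 3.2.** *Under assumption 3, the vector $X=R\,\Theta$ satisfies assumption 1, with $h$ the support function of $K$, $b(t)=r(t)$ and $a(t)=\psi(r(t))$. Under assumptions 3 and 4, it also satisfies assumption 2, so that*
$$\Bigl(\frac{\psi(r(n))}{r(n)}\Bigr)^{(d-1)/2}f_k(K_n)\longrightarrow c_{d,k}\,\Omega(K)\qquad\text{in }L^1 .$$

Thus the limit depends on the law of $\Theta$ only through $K$.

**Proof.** Put $U=\langle\Theta,u\rangle/h(u)\le1$ and $\overline G_u(x)=P\{RU>x\}$. By compactness, $\inf_uP\{U>1-\eta\}>0$ for any $\eta\in(0,1/2)$. Since $\overline H$ is rapidly varying, it follows that, uniformly in $u$,
$$\overline G_u(x)\sim E\bigl[\overline H(x/U)\,;\,U>1-2\eta\bigr].$$
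On this range of $U$, the ratio $U\psi(x/U)/\psi(x)$ is close to $1$ when $\eta$ is small and $x$ is large. Therefore $\overline G_u(x+y\psi(x))/\overline G_u(x)\to e^{-y}$ uniformly in $u$.

The quantile $b(t,u)/h(u)$ of $RU$ lies between $(1-\eta)r(ct)$ and $r(t)$, where $c$ depends on $\eta$ but not on $u$. Since $r$ is slowly varying, this quantile is equivalent to $r(t)$, uniformly in $u$. Inverting the limit for $\overline G_u$ gives assumption 1.

Let assumption 4 hold as well. Decompose the law of $\Theta$ into a part with density $g$ with respect to surface area on $\partial K$, and a singular part. Almost every extreme point is a Lebesgue point of $g$ at which $0<g<\infty$, and around which the singular part gives mass $o(\epsilon^m)$ to the ball of radius $\epsilon$. The surface area measure of $K$ dominates a multiple of $\varrho\,d\sigma$. Hence, for $\omega$-almost every $u$, the exposed point $\nabla h(u)$ has these properties, and $\varrho(u)>0$.

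By Legendre duality, $\partial K$ has a nondegenerate osculating paraboloid at such a point. The cap of height $s$ then has diameter $O(\sqrt s)$, and it meets $\partial K$ in a set whose area is asymptotically proportional to $s^{m/2}$. Thus $P\{U>1-s\}\sim c(u)s^{m/2}$ as $s\to0$, with $0<c(u)<\infty$.

Write $U$ as a nonincreasing function of a uniform variable $T$. Theorem 2.1 of Barbe and Seifert (2013), with their indices $\kappa=2/m$ and $\tau=0$, gives
$$\overline G_u(x)\sim c(u)\,\Gamma(1+m/2)\,\bigl(\psi(x)/x\bigr)^{m/2}\,\overline H(x).$$
So Proposition 3.1 and Theorem 2.1 apply. ∎

The normalization in Theorem 3.2 does not involve $\Theta$. Theorem 2.2 and (2.1) therefore give an extremal property of elliptical distributions.

**Corollary 3.3.** *Let $d=2$ or $3$, let assumption 3 hold, and let $K$ have its centroid at the origin, as it does when $\Theta$ is symmetric. Let $K_n^*$ be the hull obtained with the same $R$ and with $\Theta$ uniform on the sphere. Then, for any $0\le k\le d-1$,*
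$$\limsup_{n\to\infty}\frac{Ef_k(K_n)}{Ef_k(K_n^*)}\le\Omega(K)\le1,$$
*and $\Omega(K)<1$ unless $K$ is an ellipsoid.*

**Example 1.** Let $X=R\bigl(u(T),v(T)\bigr)$ satisfy assumption 3, where $u$ and $v$ are Lipschitz on a compact interval on which $T$ has a positive density. The curve need be neither convex nor simple. Assumption 4 holds, because the extreme points of $K$ lie on the curve and Lipschitz maps send null sets to sets of length zero. Viewing $h$ as a function of the angle, we obtain
$$\sqrt{\frac{\psi(r(n))}{r(n)}}\;f_0(K_n)\longrightarrow\frac1{\sqrt\pi}\int_0^{2\pi}\sqrt{1+h''/h}\,.$$
For the disk with $h=1+\rho\cos$, this limit tends to infinity as $\rho\uparrow1$. So the centering in Corollary 3.3 cannot be dropped.

**Example 2.** Let $X$ have independent coordinates with density proportional to $e^{-|x|^\alpha}$, where $\alpha>1$. Assumptions 3 and 4 hold with $R=\|X\|_\alpha$, and $\delta_n^{-2}\sim\alpha\log n$. Here $h=\|\cdot\|_{\alpha'}$, with $1/\alpha+1/\alpha'=1$. The map $u_i\mapsto\operatorname{sign}(u_i)|u_i|^{\alpha'/2}$ turns the form $\nabla^2h$ on $\{h=1\}$ into $4/(\alpha\alpha')$ times the metric of the unit sphere. Hence $\Omega(K)=(4/(\alpha\alpha'))^{m/2}$, and
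$$Ef_k(K_n)\sim c_{d,k}\bigl(4(1-1/\alpha)\log n\bigr)^{(d-1)/2}.$$

**Example 3.** In the plane, let $\overline H(x)=e^{-x^2/2}$, and let $\Theta$ take the $j$-th value of a dense sequence on the circle with probability proportional to $e^{-j^3}$. Then $\Omega(K)=1$. The sample occupies $O((\log n)^{1/3})$ rays on average, and each ray carries at most two vertices. Therefore $\delta_nEf_0(K_n)\to0$, and assumption 2 does not follow from assumption 1.

## 4. An inequality for stationary exponential families

Let $\nu$ be a centered probability measure on $\mathbb R^m$ such that $\Lambda(z)=\log\int e^{\langle z,v\rangle}\nu(dv)$ is finite everywhere. It generates the exponential family
$$\nu_z(dv)=e^{\langle z,v\rangle-\Lambda(z)}\nu(dv).$$
When $\nu$ is random, we say that the family is *stationary* if the random field $\nabla^2\Lambda$ is stationary. The centered version of $\nu_z$ is determined by $\nabla^2\Lambda(z+\cdot)$, so its distribution then does not depend on $z$.

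For a centered law on the real line, let $q(p)$ be its quantile of order $1-p$, and put $J(p)=\int_0^pq$. This function is nonnegative and vanishes at $0$ and $1$. For the standard normal law, $J$ is the Gaussian isoperimetric function $I$, which satisfies $II''=-1$ (see Bobkov, 1997).

**Lemma 4.1.** *Let $\nu$ generate a stationary family on $\mathbb R$, with $E\Lambda''(0)\le1$. Then*
$$E\,J(p)^2\le I(p)^2,\qquad0\le p\le1 .$$
*If equality holds for all $p$, then $\nu$ is almost surely normal, possibly degenerate.*

**Proof.** Put $s^2=E\Lambda''(0)$, which we may assume positive. With $p_*=\min(p,1-p)$, we have
$$J(p)^2\le p_*\Lambda''(0),\qquad q(p)^2\le\Lambda''(0)/p_*.\tag{4.1}$$
Let $M=(EJ^2)^{1/2}$. We claim that, in the sense of distributions on $(0,1)$,
$$(M^2)''=2Eq^2-2s^2.\tag{4.2}$$

Suppose first that $\nu$ has a smooth positive density. Let $g_z$ be the density of $\nu_z$, and let $q_z$ and $J_z$ refer to its centered version. For a fixed $p$, the point $x(z)=q_z(p)+\Lambda'(z)$ satisfies $\int_{x(z)}^\infty g_z=p$. Differentiating in $z$, we get
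$$x'(z)=\frac{J_z(p)}{g_z(x(z))}=-J_z(p)J_z''(p).$$
Consequently,
$$q_1(p)-q_0(p)=\int_0^1\bigl(-J_z(p)J_z''(p)-\Lambda''(z)\bigr)\,dz .$$
The left side has mean zero, by (4.1) and stationarity. Thus the nonnegative variable $-J(p)J''(p)$ has mean $s^2$ for every $p$. Since $(J^2)''=2q^2+2JJ''$, this proves (4.2).

In general, convolve $\nu$ with a centered normal law of variance $\epsilon$. This adds $\epsilon$ to $\Lambda''$, so it preserves stationarity. It moves $q$ by at most $\sqrt\epsilon$ in $L^2(0,1)$. Letting $\epsilon$ tend to $0$ gives (4.2).

By (4.1) and (4.2), $M$ is continuous on $[0,1]$ and vanishes at both ends. On $(0,1)$ it is positive and has a locally Lipschitz derivative. Since $MM'=E(Jq)$, the Cauchy–Schwarz inequality gives $M'^2\le Eq^2$. Hence, almost everywhere,
$$MM''=Eq^2-M'^2-s^2\ge-1.\tag{4.3}$$
On a component of the open set $\{M>I\}$ we would have $M''\ge-1/M>I''$. The function $M-I$ would be convex and positive there, and zero at the endpoints, which is impossible. So $M\le I$.

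If $M=I$, then (4.3) forces equality in the Cauchy–Schwarz inequality. This means that $J'=q=(I'/I)J$ almost everywhere, almost surely. Then $J$ is a multiple of $I$, and $\nu$ is normal. ∎

The local density of facets will turn out to be
$$\Phi(\nu)=\frac1d\int|\det(v_1-v_0,\dots,v_m-v_0)|\,\nu(dv_0)\cdots\nu(dv_m).$$
Let $\gamma$ be the standard normal law on $\mathbb R^m$.

**Proposition 4.2.** *Let $\nu$ generate a stationary family on $\mathbb R^m$. Let $\Sigma$ be a positive semidefinite matrix such that*
$$E\,\nabla^2\Lambda(0)\le\Sigma\qquad\text{and}\qquad E\det\nabla^2\Lambda(0)\le\det\Sigma.\tag{4.4}$$

*(i) If $m\le2$, then $E\Phi(\nu)\le\Phi(\gamma)\sqrt{\det\Sigma}$. When $\det\Sigma>0$, equality holds only if $\nu=N(0,\Sigma)$ almost surely.*

*(ii) For any $m$, $E\Phi(\nu)\le e^{1/4}\Phi(\gamma)\sqrt{\det\Sigma}$.*

**Proof.** If $\Sigma$ is singular, then $\nu$ is carried by a hyperplane and $\Phi(\nu)=0$. Otherwise a linear change of variable makes $\Sigma$ the identity. We use the lift zonoid (Koshevoy and Mosler, 1998)
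$$Z(\nu)=\Bigl\{\int\chi(v)\,(1,v)\,\nu(dv):\ 0\le\chi\le1\Bigr\}\subset\mathbb R^d .$$
The mixed volume of the lift zonoids of $d$ laws is $E|\det(V_1-V_0,\dots,V_m-V_0)|/d!$, where the $V_i$ are independent with these laws. In particular, $\Phi(\nu)=m!\,|Z(\nu)|$.

(i) Let $Z_p\subset\mathbb R^m$ be the section of $Z(\nu)$ at first coordinate $p$. Its support function at a unit vector $e$ is $J_e(p)$, where $J_e$ is the function $J$ of the projection of $\nu$ on $e$. Urysohn's inequality gives
$$\frac{|Z_p|}{|B^m|}\le\Bigl(\int J_e(p)\,\sigma(de)\Bigr)^m\le\Bigl(\int J_e(p)^2\,\sigma(de)\Bigr)^{m/2}.\tag{4.5}$$
Lemma 4.1 applies to each projection. Since $m/2\le1$, Jensen's inequality yields $E|Z_p|\le|B^m|I(p)^m$. The right side is the volume of the corresponding section of $Z(\gamma)$. Integrating in $p$ proves the bound.

In case of equality, $EJ_e(p)^2=I(p)^2$ for almost all $(e,p)$, hence for all of them by continuity. By Lemma 4.1, $\nu$ is normal. Equality in (4.5) shows that its covariance is $\tau^2$ times the identity, for some random $\tau\ge0$. Then $E\tau^m=1$, while $E\tau^{2m}\le1$ by (4.4). Thus $\tau=1$.

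(ii) Let $G,G_1,\dots,G_m$ be independent with law $\gamma$. The function
$$g(|v|)=E|\det(G_1-v,\dots,G_m-v)|$$
is convex and depends only on $|v|$. Minkowski's first inequality for mixed volumes gives, for any law $\mu$ with a first moment,
$$\frac{\Phi(\mu)}{\Phi(\gamma)}\le\Bigl(\frac{\int g(|v|)\,\mu(dv)}{Eg(|G|)}\Bigr)^d.\tag{4.6}$$

The average of the $G_i$ is independent of their differences. Hence $g(r)$ is a constant multiple of $E|r\xi+N/\sqrt m|$, where $\xi$ is a coordinate of a uniform unit vector and $N$ is an independent standard normal variable. The derivative of the even function $x\mapsto E|x+N/\sqrt m|$ is concave on $[0,\infty)$ and vanishes at $0$. It follows that $g(r)$ is a concave function of $r^2$.

Let $\lambda=E|G|/\sqrt m$, and let $\mu$ be centered, with covariance $\lambda^2$ times the identity. Using Jensen's inequality twice,
$$\int g(|v|)\,\mu(dv)\le g(E|G|)\le Eg(|G|).$$
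So $\Phi(\mu)\le\Phi(\gamma)$ by (4.6). A linear change of variable then gives
$$\Phi(\nu)\le\lambda^{-m}\,\Phi(\gamma)\sqrt{\det\nabla^2\Lambda(0)}.$$
Finally, with $x=m/2$,
$$\log\lambda=\log\frac{\Gamma(x+1/2)}{\sqrt x\,\Gamma(x)}=-\int_0^\infty\frac{\tanh(t/4)}{2t}\,e^{-xt}\,dt\ge-\frac1{4m}.$$
Taking expectations and using (4.4) completes the proof. ∎

## 5. Proof of Theorems 2.1 and 2.2

We first describe the idea. The support function of $K_n$ is a maximum of $n$ linear forms, and facets correspond to the directions where $d$ of them tie. In a window of directions of width $\delta_n$, the rescaled quantile $b(n,\cdot)$ is close to a convex function $\Lambda$. Assumption 1 forces $\Lambda$ to be the log-Laplace transform of a law $\nu$. This is the conditional limit law of the transverse part of $X$, given that the projection is large. Moving the direction tilts $\nu$, and facets occur with density $\Phi(\nu_z)$.

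If the window is placed at random, the family $(\nu_z)$ is stationary in the limit, so section 4 applies. Under assumption 2, $\Lambda$ is quadratic and $\nu$ is normal. One must also show that exceptional windows carry few facets, which is done in steps 1 and 2.

**Lemma 5.1.** *Under assumption 1, there are convex, positively homogeneous functions $B(t,\cdot)$, and a function $b$ with $a(t)=o(b(t))$, such that, uniformly in $u\in S^{d-1}$,*
$$B(t,u)=b(t,u)+o(a(t)),\qquad B(t,u)/b(t)\to h(u),\tag{5.1}$$
*and, for any real $y$,*
$$t\,P\{\langle X,u\rangle>B(t,u)+a(t)h(u)y\}\to e^{-y}.\tag{5.2}$$
*In particular, $h$ is convex.*

**Proof.** Assumption 1 implies that $a(ts)\sim a(t)$. Summing over dyadic intervals, we get, for large $t$ and all $s\ge1$,
$$0\le b(ts,u)-b(t,u)\le Ca(t)\sqrt s.\tag{5.3}$$
Put $B(t,u)=\int_0^1b\bigl(t/(ep),u\bigr)\,dp$. This is the supremum of $(t/e)E[\chi\langle X,u\rangle]$ over the random variables $0\le\chi\le1$ with mean $e/t$, so it is convex in $u$. Since $\int_0^1\log(ep)\,dp=0$, dominated convergence gives the first part of (5.1).

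Choose $u_0$ such that $b(t,u_0)\to\infty$, and let $b(t)=b(t,u_0)/h(u_0)$. The ratio of the increments of $b(\cdot,u)$ and $b$ over $[t,2t]$ tends to $h(u)$ uniformly. Summing them gives $b(t,u)/b(t)\to h(u)$. For any $s>1$, we ultimately have $b(t)\ge b(t)-b(t/s)\sim a(t)\log s$, so $a=o(b)$. Finally, the threshold in (5.2) is ultimately strictly between $b(te^{y-\eta},u)$ and $b(te^{y+\eta},u)$, for any positive $\eta$. ∎

We abbreviate $a(n)$, $b(n)$, $B(n,\cdot)$ and $\delta_n$ to $a_n$, $b_n$, $B_n$ and $\delta$. All projections of $X$ are unbounded above, so the origin is interior to $K_n$ except on an event of exponentially small probability. Since $f_k(K_n)\le n^d$, we may ignore that event.

We parametrize directions by the $2d$ faces of the cube $[-1,1]^d$, and work on the face $u=(\theta,1)$, $\theta\in D=[-1,1]^m$. We write $h(\theta)$, $b(t,\theta)$ and $B_n(\theta)$ accordingly, and set
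$$\ell_x(\theta)=\langle x,(\theta,1)\rangle,\qquad\Sigma(\theta)=\nabla^2h(\theta)/h(\theta).$$
On $\mathbb R^d$, the form $\nabla^2h/h$ is invariant under dilations and vanishes in the radial direction. It therefore induces the same volume on the cube as on the sphere:
$$\sum_{\text{faces}}\int_D\sqrt{\det\Sigma(\theta)}\,d\theta=d\,|B^d|\;\Omega(K).\tag{5.4}$$
The usual formula for Gaussian determinants gives $\Phi(\gamma)=2^{m/2}\Gamma(d/2)/\sqrt{\pi d}$, so that
$$d\,|B^d|\,\Phi(\gamma)=c_{d,d-1}.\tag{5.5}$$

Let $Q=[-1/2,1/2]^m$, and let $\#F$ be the number of vertices of a facet $F$. A *weight* is a function $W$ on facets with $0\le W(F)\le(\#F)^d$. We write $N_n^W(\theta)$ for the total weight of the facets whose outer normal is in $\theta+\delta Q$.

*Step 1. Windows on which $B_n$ is nearly affine.* Let $\Delta$ be a parallelepiped, of any shape, whose concentric double $2\Delta$ lies in $4D$. Suppose that $|B_n-l|\le C_0a_n$ on $2\Delta$, for some affine function $l$. Let $N_\Delta$ be the number of indices $i$ which maximize $\ell_{X_i}(\theta)$ for some $\theta\in\Delta$. We show that, given $C_0$, each moment of $N_\Delta$ is bounded uniformly in $\Delta$ and $n$.

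Let $t_0$ be a large constant, and let $j\ge0$ be such that $t=n2^{-j}\ge t_0$. We have $a_n\le2^ja(t)$. With (5.1) and (5.3), this gives $|B(t,\cdot)-l|\le C2^ja(t)$ on $2\Delta$. Cut $\Delta$ into $2^{jm}$ congruent cells. By convexity, $B(t,\cdot)-l$ oscillates by at most $Ca(t)$ on each of them. Thus, on a given cell, $|b(t,\cdot)-l'|\le Ca(t)$ for some affine $l'$.

Let $\theta_0$ be the center of this cell and $\theta_i$, $1\le i\le2^m$, its corners. The set
$$A=\{x:\ \ell_x(\theta_0)\ge b(t/2^d,\theta_0),\ \ \ell_x(\theta_i)\le b(t,\theta_i)\text{ for all }i\ge1\}$$
has probability at least $(2^d-2^m)/t\ge1/t$. For $x\in A$, the affine function $\ell_x-l'$ is at most $Ca(t)$ on the cell and at least $-Ca(t)$ at its center. It is therefore at least $-3Ca(t)$ on the whole cell.

Suppose that $A$ contains a sample point. Then any maximizer $x$ for a direction in the cell satisfies $\ell_x(\theta_i)\ge b(t,\theta_i)-Ca(t)$ at some corner. By (5.2), if $t_0$ is large enough, the set of such $x$ has probability at most $C/t$.

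Now take the union over the cells. Outside an event of probability at most $2^{jm}\exp(-2^j)$, the number $N_\Delta$ is at most a binomial variable with mean at most $C2^{jd}$. Chernoff's bound gives
$$P\{N_\Delta>C2^{jd}\}\le(2^{jm}+1)\exp(-2^j).$$
This remains true when $n2^{-j}<t_0$, because then $N_\Delta\le n<t_02^j$. The moment bounds follow. Note that the facets with normal in $\Delta$ have total weight at most $N_\Delta^{2d}$.

*Step 2. Uniform integrability over the windows.* We prove that, for any weight,
$$\limsup_{n\to\infty}\int_{2D}\bigl(EN_n^W(\theta)\bigr)^2\,d\theta<\infty.\tag{5.6}$$
This plays the role of the cap covering of Bárány and Larman (1988). We obtain it from the log-Laplace transform of a log-concave measure, a device used by Klartag (2006) and by Bubeck and Eldan (2019).

Let $L(z)=B_n(\delta z)/a_n+|z|^2/2$, and let $L^*$ be its Legendre transform. Let $g_z$ be the probability density proportional to $\exp(\langle z,v\rangle-L^*(v))$, with mean $\bar v(z)$ and covariance $S(z)$. The map $\bar v$ is the gradient of a strictly convex function, and its Jacobian matrix is $S$. The following bounds hold for any log-concave density, with constants depending only on $m$ (see Lovász and Vempala, 2007, section 5):
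$$g_z(\bar v)\ge c\max g_z,\qquad\max g_z\le\frac C{\sqrt{\det S}},\qquad\frac{g_z(v)}{\max g_z}\le Ce^{-2c_0|S^{-1/2}(v-\bar v)|}.$$

Let $\mathcal E_z=\{\zeta:|S(z)^{1/2}\zeta|\le c_0\}$. Since
$$L(z+\zeta)-L(z)=\sup_v\Bigl(\langle\zeta,v\rangle+\log\frac{g_z(v)}{\max g_z}\Bigr),$$
the quantity
$$L(z+\zeta)-L(z)-\langle\zeta,\bar v(z)\rangle\tag{5.7}$$
is at least $-C$ for all $\zeta$, and at most $C$ for $\zeta\in\mathcal E_z$. Moreover, in the coordinates which standardize $g_z$, the density $g_{z+\zeta}$ is at most $Ce^{-c_0|v|}$ when $\zeta\in\mathcal E_z$. Hence
$$cS(z)\le S(z+\zeta)\le CS(z),\qquad\zeta\in\mathcal E_z.\tag{5.8}$$

Adding (5.7) at $\zeta$ and $-\zeta$ shows that $|\zeta|^2\le2C$ on $\mathcal E_z$. So $B_n(\delta\,\cdot)/a_n$ is within a constant of an affine function on $z+\mathcal E_z$. Let $\mu_n(A)$ be the expected weight of the facets with normal in $\delta A$. Step 1, applied to a parallelepiped inscribed in this ellipsoid, gives a constant $c_1>0$ such that
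$$\mu_n(z+c_1\mathcal E_z)\le C,\qquad z\in3D/\delta .$$

By (5.8), the set of $z$ for which $z+c_1\mathcal E_z$ contains a given point $z'$ includes $z'+c\,\mathcal E_{z'}$. The integral of $\sqrt{\det S}$ over this set is therefore at least $c$. By Fubini's theorem and the Cauchy–Schwarz inequality, for $z_0\in2D/\delta$,
$$\mu_n(z_0+Q)^2\le C\Bigl(\int_{|z-z_0|\le C}\sqrt{\det S(z)}\,dz\Bigr)^2\le C\int_{|z-z_0|\le C}\det S(z)\,dz .$$
Thus the integral in (5.6) is at most
$$C\delta^m\int_{3D/\delta}\det S(z)\,dz=C\delta^m\,\bigl|\bar v(3D/\delta)\bigr| .$$
By (5.1), $L$ has Lipschitz constant $O(1/\delta)$ on $4D/\delta$. The lower bound on (5.7), with $|\zeta|=1$, then gives $|\bar v|\le C/\delta$ on $3D/\delta$. This proves (5.6).

The total weight of the facets with normal in $D$, multiplied by $\delta^m$, lies between the integrals of $N_n^W$ over $(1-\delta)D$ and $(1+\delta)D$. The same holds for the interior of $D$. Hence (5.6) implies
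$$\delta^m\sum_FW(F)-\sum_{\text{faces}}\int_DN_n^W(\theta)\,d\theta\longrightarrow0\qquad\text{in }L^1.\tag{5.9}$$

*Step 3. The limit in one window.* Let $\xi_n(\theta)$ be a measurable choice of subgradient of $B_n$ at $\theta$. We rescale a function $\varphi$ around $\theta$ by replacing it with
$$z\longmapsto\frac{\varphi(\theta+\delta z)-B_n(\theta)-\delta\langle\xi_n(\theta),z\rangle}{a_nh(\theta)}.$$
This turns $B_n$ into a nonnegative convex function $\Lambda_{n,\theta}$ vanishing at $0$. It turns $\ell_{X_i}$ into an affine function, which we write $Y_i+\langle V_i,z\rangle$.

**Lemma 5.2.** *Suppose that, along some subsequence, $\theta_n\in D$ and $\Lambda_{n,\theta_n}$ converges pointwise to a finite function $\Lambda$. Then $\Lambda$ is the log-Laplace transform of a centered law $\nu$. The points $(V_i,Y_i)$, $i\le n$, converge in distribution to a Poisson process with intensity $\nu(dv)\,e^{-y}dy$, on each halfspace $A_{z,t}=\{y+\langle v,z\rangle>t\}$. Furthermore,*
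$$EN_n^1(\theta_n)\to\int_Q\Phi(\nu_z)\,dz,$$
*and $EN_n^W(\theta_n)\to0$ for any weight vanishing on simplices.*

In particular, given $Y_1>0$, the pair $(V_1,Y_1)$ converges to the product of $\nu$ and an exponential law.

**Proof.** Let $\rho_n$ be $n$ times the law of $(V_1,Y_1)$. By (5.2), $\rho_n(A_{z,t})\to e^{\Lambda(z)-t}$. Let $e_1,\dots,e_m$ be the canonical basis. What is left of $A_{z,t}$ after removing the $2m$ halfspaces $A_{z\pm e_j,T}$ is bounded, and these halfspaces have limiting mass $O(e^{-T})$. So $\rho_n$ is tight on $A_{z,t}$. Any vague limit point $\rho$ satisfies $\rho(A_{z,t})=e^{\Lambda(z)-t}$, and has an exponential moment on each of these halfspaces.

For any positive integer $j$, it follows that
$$\int(y+\langle v,z\rangle-t)_+^j\,d\rho=j!\,e^{\Lambda(z)-t}.$$
By dominated convergence, the left side may be differentiated $j$ times at $z=0$. We find that the moments of the probability measure $e^t\rho(\,\cdot\times(t,\infty))$ do not depend on $t$. This measure is determined by its moments, so it is a fixed law $\nu$. Thus $\rho=\nu(dv)\,e^{-y}dy$, and $\int e^{\langle z,v\rangle}\nu(dv)=\rho(A_{z,0})=e^{\Lambda(z)}$. This identifies $\rho$ and proves the convergence of the point processes. The law $\nu$ is centered because $\Lambda$ is minimal at $0$.

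By Skorokhod's representation, we may assume that the configurations converge almost surely. In the limit, only finitely many of the affine functions exceed a given level somewhere on $Q$. The heights have a density, so functions with affinely dependent slopes almost surely never tie at a common point. Likewise, $d$ functions almost surely do not tie on $\partial Q$.

Therefore, for large $n$, the facets counted by $N_n^1(\theta_n)$ are simplices. They correspond one-to-one to the points of $Q$ where $d$ of the limiting functions attain the maximum. Step 1 applies to $\theta_n+\delta Q$, so all counts are uniformly integrable and their expectations converge.

To compute the limit, use Mecke's formula and substitute $y_i=t-\langle v_i,z\rangle$ for $0\le i\le m$. The expected number of such points in $Q$ is
$$\frac1{d!}\int_Q\int_{\mathbb R}\int|\det(v_1-v_0,\dots,v_m-v_0)|\;e^{d(\Lambda(z)-t)}\exp\bigl(-e^{\Lambda(z)-t}\bigr)\prod_i\nu_z(dv_i)\,dt\,dz .\tag{5.10}$$
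The integral in $t$ equals $(d-1)!$, which gives the result. ∎

By (5.6), (5.9) and this lemma, facets which are not simplices will be negligible once the functions $\Lambda_{n,\theta}$ are known to be tight. That is the object of the next step.

*Step 4. A window at random.* Let $\theta$ be uniform on $D$. For a smooth, compactly supported $\varphi\ge0$, moving the second difference from $B_n$ to $\varphi$ and using (5.1) yields
$$\int\varphi(\theta)h(\theta)\bigl(\Lambda_{n,\theta}(z)+\Lambda_{n,\theta}(-z)\bigr)\,d\theta\longrightarrow\int\varphi\,d(\partial_z^2h).\tag{5.11}$$
Here $\partial_z^2h$ is the second derivative of $h$ in the direction $z$, viewed as a measure. Since the $\Lambda_{n,\theta}$ are nonnegative and convex, they are therefore tight for locally uniform convergence.

Consider a subsequence along which, on every face, $(\theta,\Lambda_{n,\theta})$ converges in distribution to some $(\theta,\Lambda)$. We realize this as an almost sure convergence of pairs $(\theta_n,\Lambda_{n,\theta_n})$. All the $\theta_n$ are uniform, so by Lusin's theorem any Borel function of $\theta_n$ converges in probability to its value at $\theta$. By Lemma 5.2, $\Lambda$ is the log-Laplace transform of a random law $\nu$.

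We check that, for almost every $\theta$, the conditional law of $\nu$ given $\theta$ satisfies the hypotheses of Proposition 4.2 with $\Sigma=\Sigma(\theta)$.

Up to an affine function and a factor tending to $1$, the function $\Lambda_{n,\theta+\delta\zeta}$ is $\Lambda_{n,\theta}(\zeta+\cdot)$. The law of $\theta+\delta\zeta$ tends to that of $\theta$ in total variation. Hence $\nabla^2\Lambda$ is stationary, conditionally on $\theta$.

By (5.11) and Fatou's lemma, the measure $h(\theta)E[\Lambda(z)+\Lambda(-z)\mid\theta]\,d\theta$ is at most $\partial_z^2h$ in the interior of $D$. It is then at most the absolutely continuous part of $\partial_z^2h$, that is,
$$E[\Lambda(z)+\Lambda(-z)\mid\theta]\le\langle\Sigma(\theta)z,z\rangle .$$
Rescaling $z$ toward $0$ and using Fatou's lemma again gives the first inequality in (4.4).

For the second, write $\mathrm{MA}(\varphi)$ for the Monge–Ampère measure of a convex function $\varphi$, so that $\mathrm{MA}(\varphi)(A)=|\partial\varphi(A)|$. This measure is vaguely continuous under locally uniform convergence, and its absolutely continuous part has density $\det\nabla^2\varphi$ (see Figalli, 2017). We have
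$$h(\theta)^m\,\mathrm{MA}(\Lambda_{n,\theta})(Q)=\delta^{-m}\,\mathrm{MA}(B_n/b_n)(\theta+\delta Q).$$
As a density in $\theta$, the right side converges vaguely to $\mathrm{MA}(h)$. The previous argument gives
$$E\Bigl[\int_Q\det\nabla^2\Lambda\Bigm|\theta\Bigr]\le\det\Sigma(\theta).$$
By stationarity, this is the second inequality in (4.4).

Lemma 5.2, (5.6) and stationarity now show that, along the subsequence and for any Borel set $A\subset D$,
$$\int_AEN_n^1(\theta)\,d\theta\longrightarrow\int_AE[\Phi(\nu)\mid\theta]\,d\theta.\tag{5.12}$$
They also show, with (5.9), that the facets which are not simplices have expected total weight $o(\delta^{-m})$.

It remains to express assumption 2 in these terms. Let $D_+=\{\theta\in D:\det\Sigma(\theta)>0\}$. For $u=(\theta,1)$ and $z=(\zeta,0)+su$, homogeneity shows that $B_n(u+\delta z)+B_n(u-\delta z)-2B_n(u)$ equals
$$a_nh(\theta)\Bigl[(1+\delta s)\Lambda_{n,\theta}\Bigl(\frac\zeta{1+\delta s}\Bigr)+(1-\delta s)\Lambda_{n,\theta}\Bigl(\frac{-\zeta}{1-\delta s}\Bigr)\Bigr].$$
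Pointwise convergence of convex functions is locally uniform. So, by (5.1), assumption 2 means that on every face and for every $\zeta$,
$$\Lambda_{n,\theta}(\zeta)+\Lambda_{n,\theta}(-\zeta)\to\langle\Sigma(\theta)\zeta,\zeta\rangle\qquad\text{in measure on }D_+.$$
If this holds, then any limit has $\nabla^2\Lambda(0)=\Sigma(\theta)$ for $\theta\in D_+$. By stationarity, $\nabla^2\Lambda$ is then constant. Conversely, if all limits are quadratic with Hessian $\Sigma(\theta)$ on $D_+$, the convergence in measure holds. Thus assumption 2 is equivalent to:
$$\text{for every limit and every face, }\ \nu=N(0,\Sigma(\theta))\ \text{ almost surely on }\{\theta\in D_+\}.\tag{5.13}$$
It is also equivalent to $\Lambda_{n,\theta}(z)\to\langle\Sigma(\theta)z,z\rangle/2$ in measure on $D_+$, for every $z$ and on every face.

*Step 5. Proof of Theorem 2.2.* By (5.9) and (5.12), every subsequence has a further subsequence along which
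$$\delta^mEf_{d-1}(K_n)\longrightarrow\sum_{\text{faces}}\int_DE[\Phi(\nu)\mid\theta]\,d\theta .$$
Proposition 4.2, together with (5.4) and (5.5), gives both bounds for facets. When $d\le3$, it also shows that all these limits equal $c_{d,d-1}\Omega(K)$ if and only if (5.13) holds.

If $d=2$, then $f_0=f_1$. If $d=3$, then $2f_1=\sum_F\#F$ and $f_0=f_1-f_2+2$. Facets which are not triangles are negligible, so
$$Ef_1=\tfrac32Ef_2+o(\delta^{-2}),\qquad Ef_0=\tfrac12Ef_2+o(\delta^{-2}).$$
The constants $c_{3,k}$ are in the same ratios. ∎

*Step 6. Proof of Theorem 2.1.* We count faces through facets, by the usual shelling argument. Fix a vector $w$ which almost surely lies in no linear span of $d-1$ sample points; almost every $w$ will do. Given a $k$-dimensional face, move slightly in the direction $w$ from a point of its relative interior. We enter the interior of the cone generated by exactly one facet, and that facet contains the face.

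Let $W(F)$ be the number of faces so assigned to $F$. This is a weight, and $f_k(K_n)=\sum_FW(F)$. If $F$ is a simplex with vertices $x_0,\dots,x_m$, write $w=\sum\lambda_ix_i$. Then $W(F)$ is the number of sets of $k+1$ indices which contain every $i$ such that $\lambda_i<0$.

By (5.12) and Proposition 4.2, the set $D\setminus D_+$ contributes nothing to (5.9) in the limit. Passing to a subsequence, we may assume that $\Lambda_{n,\theta}(z)\to\langle\Sigma(\theta)z,z\rangle/2$ for all $z$ and almost every $\theta\in D_+$. Fix such a $\theta$, and note that $\xi_n(\theta)/b_n\to\nabla h(\theta)$.

Write $x=(x',x_d)$, and use the linear coordinates
$$x\longmapsto\Bigl(x'-\frac{\ell_x(\theta)}{B_n(\theta)}\,\xi_n(\theta),\ \ell_x(\theta)\Bigr).$$
In these coordinates, a sample point with bounded $(V_i,Y_i)$ is
$$b_nh(\theta)\bigl(\delta(V_i+o(1)),\,1+o(1)\bigr).$$
The vector $w$ tends to $(\tilde w,\ell_w(\theta))$, where $\tilde w=w'-\ell_w(\theta)\nabla h(\theta)/h(\theta)$. We have $\tilde w\ne0$ unless the point of $K$ exposed by $(\theta,1)$ is on the line $\mathbb Rw$. Distinct points of $D_+$ expose distinct points of $K$, so this excludes at most two values of $\theta$.

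It follows that, for a facet in the window, the numbers $\delta b_nh(\theta)\lambda_i$ converge to the solution of
$$\sum\lambda_i'=0,\qquad\sum\lambda_i'V_i=\tilde w .$$
Almost surely, no $\lambda_i'$ vanishes. So $N_n^W(\theta)$ converges in distribution, with its moments, to a variable $N^W(\theta)$. The mean of the latter is (5.10) with the limiting weight inserted. The laws $\nu_z$ are translates of $N(0,\Sigma(\theta))$, and the signs of the $\lambda_i'$ are unchanged by translating the $V_i$ or by applying one linear map to the $V_i$ and $\tilde w$. By the rotation invariance of $\gamma$, we obtain
$$EN^W(\theta)=c'_{d,k}\sqrt{\det\Sigma(\theta)},$$
where $c'_{d,k}$ depends only on $d$ and $k$. Given (5.4), (5.6) and (5.9), it follows that $\delta^mEf_k(K_n)$ converges to $\Omega(K)$ times a constant depending only on $d$ and $k$.

The standard normal distribution satisfies assumptions 1 and 2. For it, Affentranger and Schneider (1992) and Baryshnikov and Vitale (1994) proved that
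$$Ef_k(K_n)\sim\frac{2^d}{\sqrt d}\binom d{k+1}\beta_{k,m}\,(\pi\log n)^{m/2}.$$
Since $\delta^{-2}\sim2\log n$ in that case, the constant is $c_{d,k}$.

Finally, consider two distinct such points of $D_+$. The sample points with bounded $(V_i,Y_i)$ in the two windows lie within $o(b_n)$ of $b_n$ times two distinct points of $K$. They thus lie in disjoint sets, and the two limiting Poisson processes are independent. By dominated convergence, for any fixed $T$, the variance of
$$\int_{D_+}\min\bigl(N_n^W(\theta),T\bigr)\,d\theta$$
tends to $0$. By (5.6), the expected truncation error tends to $\int_{D_+}E(N^W(\theta)-T)_+\,d\theta$, which tends to $0$ as $T$ tends to infinity. With (5.9), this proves convergence in $L^1$ along the subsequence. Every subsequence contains one of this kind, and the theorem follows. ∎
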